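# A short consistency proof for grouped panels of extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Records of extremes are short, so individuals with similar tails are often pooled. Dupuis, Engelke and Trapin (2022) estimate the groups together with the parameters of an extreme value regression, and show that both are consistent. We prove their theorem from one inequality, Birkhoff's ergodic theorem and Fatou's lemma. The argument, in the tradition of Wald, needs no uniform law of large numbers, profile estimators or derivatives. It gives almost sure convergence and allows the support of the model to depend on the parameters. Two conditions on which the original proof relies are not explicit in the original statement. We keep a weaker form of each, and show by examples that the theorem is false if either is omitted.

## 1. Introduction

Regression models for block maxima are usually fitted to few observations per individual. When $N$ individuals are followed over $T$ periods, precision can be gained by letting the members of a group share their coefficients. Dupuis, Engelke and Trapin (2022), henceforth DET, treat the groups as unknown and estimate them with an expectation-maximization (EM) algorithm. Their Theorem 1 states that the estimated coefficients and assignments are consistent when $N$ is fixed and $T\to\infty$.

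Their proof, which builds on Oh and Patton (2023), handles the two unknowns in turn. For every assignment, right or wrong, a uniform law of large numbers (Wooldridge, 1994) and a consistency theorem (White, 1994) show that the fitted coefficients have a limit. A second-order expansion then gives the limit of each profiled criterion. Comparing these limits yields consistency of the assignment, and a last step returns to the coefficients.

In this paper, we regard the coefficients and the assignment as one point of a compact set, and show that the estimates have no cluster point other than the truth. Once the ergodic theorem has been applied, the argument is deterministic and takes a few lines. It never asks what happens to a fit under a wrong assignment. The original proof could also be shortened by quoting a uniform law on the product space. However, the usual proof of that law already contains our main step, together with its counterpart for suprema and a finite covering.

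That step bounds the criterion by its infimum over a small ball, and is due to Wald (1949); see also van der Vaart (1998, Theorem 5.14). It is used for ergodic data by Douc, Doukhan and Moulines (2012), and for extreme value likelihoods by Dombry (2015), Bücher and Segers (2017) and Bücher, Segers and Staud (2025). Working with cluster points spares us Wald's choice of radii and finite subcover. This viewpoint comes from the literature on epi-convergence (Hess, 1996; Choirat, Hess and Seri, 2003; Royset and Wets, 2017), although we need none of its theorems. We claim no new principle of M-estimation. Our contribution is to reduce the theorem of DET to this elementary argument and to clarify the conditions under which it holds.

Section 2 describes the model and the result. Section 3 gives the two counterexamples, and Section 4 is a short discussion. The proof is in Appendix A.1, and Appendix A.2 checks its regularity conditions for the extreme value likelihood.

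## 2. A grouped panel model for extremes

### 2.1. The regression model

The generalized extreme value (GEV) distribution function is
$$
H(y\mid\mu,\sigma,\xi)=\exp\Big\{-\Big(1+\xi\,\frac{y-\mu}{\sigma}\Big)_+^{-1/\xi}\Big\},\qquad \sigma>0,
$$
with the Gumbel limit at $\xi=0$. We write $h$ for its density. An assignment $\tau=(\tau_1,\dots,\tau_N)$ places each individual in one of $G$ groups. If $\tau_i=g$, the maximum $Y_{i,t}$ given the covariates $X_{i,t}$ is modeled as GEV with
$$
\mu_{i,t}=e_\mu(\kappa_{(g)}^\top X_{i,t}),\qquad
\sigma_{i,t}=e_\sigma(\gamma_{(g)}^\top X_{i,t}),\qquad
\xi_{i,t}=e_\xi(\delta_{(g)}^\top X_{i,t}),
$$
for known links $e_\mu,e_\sigma,e_\xi$. The vector $\theta$ of all coefficients ranges over a set $\Theta$, and $\tau$ ranges over a finite set $\mathcal G$. Both sets are invariant under permutations of the group labels.

Let $W_t$ collect the maxima and covariates of period $t$, and put
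$$
\rho(W_t,\theta,\tau)=-\sum_{i=1}^N\log h(Y_{i,t}\mid\mu_{i,t},\sigma_{i,t},\xi_{i,t}).\tag{1}
$$
The sample and population criteria are
$$
S_T(\theta,\tau)=\frac1T\sum_{t=1}^T\rho(W_t,\theta,\tau),\qquad S(\theta,\tau)=\mathbb E\,\rho(W_1,\theta,\tau).
$$
As in DET, the consistency result is not tied to (1), and $\rho$ may be any criterion that is unchanged by relabeling.

Let $(\theta_0,\tau_0)$ be the true value and $\mathcal G_0$ the set of relabelings of $\tau_0$. Consistency is meant up to relabeling. Accordingly, whenever an estimate $(\widehat\theta_T,\widehat\tau_T)$ has $\widehat\tau_T\in\mathcal G_0$, we permute its labels so that $\widehat\tau_T=\tau_0$.

### 2.2. The EM algorithm and its consistency

The algorithm starts from a random assignment. It alternately minimizes $S_T$ over $\theta$ and moves each individual to the group that fits it best, until nothing changes. Theorem 1 of DET asserts that the output satisfies
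$$
\widehat\theta_T\xrightarrow{p}\theta_0,\qquad \widehat\tau_T\xrightarrow{p}\tau_0\tag{2}
$$
under the following hypotheses.

- **(D1)** The sequence $(W_t)$ is stationary and ergodic.
- **(D2)** The set $\Theta$ is compact.
- **(D3)** The function $\rho(w,\theta,\tau)$ is measurable in $w$ and continuous in $\theta$.
- **(D4)** For all $(\theta,\tau)$, the variable $\rho(W_1,\theta,\tau)$ and its first two derivatives in $\theta$ are integrable.
- **(D5)** Each $S(\cdot,\tau)$ has a well-separated minimizer, meaning that the infimum outside any neighborhood of it exceeds the minimum. For $\tau=\tau_0$ the minimizer is $\theta_0$. The infimum of $S$ over $\Theta\times(\mathcal G\setminus\mathcal G_0)$ exceeds $S(\theta_0,\tau_0)$.

Their proof interprets this statement in two ways. First, it identifies the integrability of $\rho$ in (D4) with the condition of Wooldridge (1994, Theorem 4.1), which requires an integrable bound on $|\rho|$ that does not depend on $\theta$. We need only the lower half of this bound:
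$$
\rho(w,\theta,\tau)\ge-b(w)\quad\text{for all }(\theta,\tau),\qquad \mathbb E|b(W_1)|<\infty.\tag{3}
$$
Second, in passing from the profiled criteria to $\widehat\tau_T$, it treats the output as a global minimizer of $S_T$. We need only that, with probability tending to one, the output fits at least as well as the truth:
$$
S_T(\widehat\theta_T,\widehat\tau_T)\le S_T(\theta_0,\tau_0).\tag{4}
$$

Theorem 1 in Appendix A.1 derives (2) from (D1)–(D3), (3), (4) and a weakening of (D5). It therefore contains the theorem of DET in the sense in which they prove it, and for a global minimizer it gives almost sure convergence. It also shows that requiring (4) loses nothing, since the EM output cannot satisfy (2) otherwise.

Restarts are one way to secure (4). Suppose that we use $R_T\to\infty$ independent initial assignments, each equal to $\tau_0$ with a fixed probability $q>0$, and keep the best pair visited in $\Theta\times\mathcal G$. A run started at $\tau_0$ satisfies (4) after its first step. Hence (4) fails with probability at most $(1-q)^{R_T}\to0$.

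## 3. Two counterexamples

Read literally, with an arbitrary run of the algorithm and integrability at each $\theta$ separately, (D1)–(D5) do not imply (2). Both examples below are correctly specified Gumbel models with independent, identically distributed periods. Neither is used in the proof of Theorem 1.

### 3.1. A wrong fixed point

Here $|\rho|$ has an integrable bound, but (4) fails. The algorithm splits one true group and merges two others, a trap that is familiar from $k$-means clustering (see Qian, Zhang and Chen, 2020).

Take $N=4$ and $G=3$, and let $\mathcal G$ consist of the 36 assignments with no empty group. Let the $Y_{i,t}$ be independent Gumbel variables with unit scale and locations $-\log m_i$, where $(m_1,\dots,m_4)=(10,10,1,2)$. Thus $e^{-Y_{i,t}}$ is exponential with mean $m_i$. The only unknown coefficients are the group locations $\mu_g\in[-3,3]$. Conditions (D1)–(D4) hold, and $|\rho|\le\sum_i(|Y_{i,t}|+3+e^{3-Y_{i,t}})$.

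Put $c_g=e^{-\mu_g}$, $M_i=T^{-1}\sum_te^{-Y_{i,t}}$ and $\ell(c,m)=\log c+m/c$. Up to terms that do not depend on $(\theta,\tau)$,
$$
S_T=\sum_i\ell(c_{\tau_i},M_i),\qquad S=\sum_i\ell(c_{\tau_i},m_i).
$$
The function $\ell(\cdot,m)$ has its unique minimum at $m$, and $\ell$ is affine in $m$. So for a given $\tau$, the unique minimizer of $S$ sets $c_g$ equal to the average of the $m_i$ in group $g$. The lower bound $\sum_i\ell(m_i,m_i)$ is attained only by the partition $\{1,2\},\{3\},\{4\}$. Continuity and compactness now give (D5).

Start the algorithm from $\{1\},\{2\},\{3,4\}$. Almost surely, for large $T$, its first step gives
$$
(c_1,c_2,c_3)=\big(M_1,\,M_2,\,(M_3+M_4)/2\big)\longrightarrow(10,10,3/2).
$$
Individuals 1 and 2 strictly prefer their own groups, because $M_1\ne M_2$ almost surely. For large $T$, so do individuals 3 and 4, because
$$
\ell(10,m)-\ell(3/2,m)=\log(20/3)-17m/30>0,\qquad m=1,2.
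$$
The algorithm therefore stops at this wrong partition. A start drawn uniformly from $\mathcal G$ selects it with probability $6/36$, so $\liminf_T\mathbb P(\widehat\tau_T\notin\mathcal G_0)\ge1/6$.

### 3.2. A vanishing scale

Here the output is a global minimizer, but (3) fails. As in the example of Ferguson (1982), one observation produces a very high peak in the likelihood.

Take $N=G=1$. Let $Y_t$ be standard Gumbel, and let $J_t$ be independent of it with $\mathbb P(J_t=j)=2^{-j}$ for $j\ge1$. Set $\varepsilon_j=\exp\{-\exp(8^j)\}$ and $X_t=(1,J_t,J_t^2,\varepsilon_{J_t})$. We use identity links for location and scale, and fix $\xi=0$. The compact set $\Theta$ consists of the true value, for which $\kappa=0$ and $\gamma=(1,0,0,0)$, and the points
$$
\kappa=(m,0,0,0),\qquad\gamma=(1,-2s,s^2,1),\qquad (m,s)\in[1,2]\times[0,1].
$$
At these points, $\mu_t=m$ and $\sigma_t=(1-sJ_t)^2+\varepsilon_{J_t}$. The criterion is $\rho=\log\sigma_t+z_t+e^{-z_t}$, where $z_t=(Y_t-\mu_t)/\sigma_t$.

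Conditions (D1)–(D3) are immediate. For each fixed $\theta$, the scale is at least some $c(\theta)>0$ for all values of $J_t$. Hence $\rho$ and its first two derivatives are bounded in norm by a polynomial in $(J_t,|Y_t|)$ times $1+e^{(2-Y_t)/c(\theta)}$. This bound is integrable, which gives (D4).

The event $\{Y_t\le1\}$ has conditional probability $e^{-1/e}$ under $\theta_0$, and at most $e^{-1}$ under any other $\theta$. Since $S(\theta)-S(\theta_0)$ is an expected Kullback–Leibler divergence, Pinsker's inequality bounds it below by $2(e^{-1/e}-e^{-1})^2$ for $\theta\neq\theta_0$. This gives (D5).

Now let $T=2^j$. Consider the event that:

- exactly one $t^*\le T$ has $J_{t^*}=j$, and $Y_{t^*}\in[1,2]$;
- $|Y_t|\le T$ and $J_t\le T$ for all $t\le T$.

The first requirement has probability $(1-1/T)^{T-1}\,\mathbb P(1\le Y_1\le2)$, and the probability of the second tends to one. So the probability of the event has a positive limit as $j\to\infty$.

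On this event, choose $m=Y_{t^*}$ and $s=1/j$. Period $t^*$ contributes $\rho=1-\exp(T^3)$. In every other period $j^{-2}\le\sigma_t\le T^2+1$, so for large $j$
$$
\rho\le\log(T^2+1)+2\exp\{j^2(T+2)\}\le\exp(T^2).
$$
The total is negative for large $j$, whereas $S_T(\theta_0)\ge1$ because $y+e^{-y}\ge1$. Thus every minimizer of $S_T$ differs from $\theta_0$ and has location at least 1, and (2) fails.

## 4. Discussion

With $N$ fixed, the unknown groups add only a finite factor to the parameter space, and their consistency needs no separate argument. The one-sided proof also suits extreme value models. If $\Theta$ allows a finite GEV endpoint to move into the support of the data, then $\rho=+\infty$ with positive probability and (D4) fails. Theorem 1 permits this, and Appendix A.2 gives explicit conditions that cover it.

The theorem does not address a growing $N$, the choice of $G$, or the number of restarts needed in practice.

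## Appendix

### A.1. Consistency of the estimates

Write $a=(\theta,\tau)$, $a_0=(\theta_0,\tau_0)$ and $\widehat a_T=(\widehat\theta_T,\widehat\tau_T)$. By the labeling convention of Section 2.1, $\widehat a_T$ lies in
$$
A=\Theta\times\big((\mathcal G\setminus\mathcal G_0)\cup\{\tau_0\}\big),
$$
which we equip with the Euclidean distance.

**Assumption 1:** The sequence $(W_t)$ is stationary and ergodic.

**Assumption 2:** The set $\Theta$, and hence $A$, is compact.

**Assumption 3:** The function $\rho(w,a)\in(-\infty,\infty]$ is measurable in $w$ and continuous in $a$.

**Assumption 4:** The lower bound (3) holds.

**Assumption 5:** $S(a)>S(a_0)$ for all $a\in A\setminus\{a_0\}$.

Since $\mathcal G$ is finite, Assumptions 1–3 follow from (D1)–(D3). Assumption 5 follows from (D5).

We use the ergodic theorem (Birkhoff, 1931) in the following form. Under Assumption 1, if $f$ is measurable and $f(W_1)$ has an integrable negative part, then $T^{-1}\sum_{t\le T}f(W_t)\to\mathbb Ef(W_1)$ almost surely. The case of an infinite mean follows from the integrable case by truncating $f$ from above.

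**Theorem 1.** *Suppose that Assumptions 1–5 hold.*

*(i) If (4) holds for every $T$, as it does for a global minimizer, then almost surely $\widehat\theta_T\to\theta_0$ and $\widehat\tau_T=\tau_0$ for all large $T$.*

*(ii) If (4) holds with probability tending to one, then $\widehat\theta_T\xrightarrow{p}\theta_0$ and $\widehat\tau_T\xrightarrow{p}\tau_0$. For the output of the EM algorithm, the converse is also true.*

**Proof.** Fix a countable base of open balls of $A$, and for each ball $B$ in it put $\rho_B(w)=\inf_{a\in B}\rho(w,a)$. This function is at least $-b$. It is measurable, because by continuity the infimum can be taken over a countable dense subset of $B$. With probability one, the conclusion of the ergodic theorem holds simultaneously for $\rho(\cdot,a_0)$ and all the $\rho_B$. Fix such an outcome.

Let $a$ be a cluster point of $(\widehat a_T)$ and let $B$ be a ball of the base that contains $a$. For infinitely many $T$ we have $\widehat a_T\in B$, and then
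$$
\frac1T\sum_{t=1}^T\rho_B(W_t)\;\le\;S_T(\widehat a_T)\;\le\;S_T(a_0).
$$
Taking limits along these $T$ gives $\mathbb E\rho_B(W_1)\le S(a_0)$. Now choose such balls $B_k\ni a$ with radii tending to zero. By continuity, $\rho_{B_k}\to\rho(\cdot,a)$ pointwise. Since $\rho_{B_k}\ge-b$, Fatou's lemma gives
$$
S(a)\le\liminf_k\mathbb E\rho_{B_k}(W_1)\le S(a_0).
$$
Hence $a=a_0$ by Assumption 5. A sequence in a compact metric space with only one cluster point converges, so $\widehat a_T\to a_0$. As $\mathcal G$ is finite, this proves (i).

For (ii), replace $\widehat a_T$ by $a_0$ whenever (4) fails. Part (i) applies to the new sequence, whose $T$th term equals $\widehat a_T$ with probability tending to one. Conversely, the EM output $\widehat\theta_T$ minimizes $S_T(\cdot,\widehat\tau_T)$, so (4) holds whenever $\widehat\tau_T=\tau_0$. $\square$

### A.2. Conditions for the GEV regression model

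For the likelihood criterion (1), Assumptions 3 and 4 can be checked without any restriction on the supports. Write $x^-=\max(-x,0)$.

**Proposition 1.** *Suppose that the links are continuous, that $\sigma_{i,t}>0$ and $\xi_{i,t}>-1$ for all admissible parameters and covariates, and that*
$$
\mathbb E\sup_{\theta,\tau}\big\{(\log\sigma_{i,1})^-+\xi_{i,1}^2\big\}<\infty,\qquad i=1,\dots,N.
$$
*Then the criterion (1) satisfies Assumptions 3 and 4.*

**Proof.** The quantity $u=-\log H(y\mid\mu,\sigma,\xi)\in[0,\infty]$ is continuous in all its arguments. We have $h=\sigma^{-1}u^{1+\xi}e^{-u}$, read as zero when $u\in\{0,\infty\}$. For $\xi>-1$ this expression is finite and continuous, which gives Assumption 3.

Put $k=1+\xi>0$. The function $u-k\log u$ is smallest at $u=k$, and $\log k\le k-1$. Therefore
$$
-\log h\;\ge\;\log\sigma+k-k\log k\;\ge\;\log\sigma+1-\xi^2.
$$
Summing over the individuals gives (3). $\square$

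For example, when $\Theta$ is compact, the moment condition holds if the covariates are integrable, the log-scale is linear in them, and the shape is constant within each group.
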